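\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Small Entry-Robust Catalogues:\\
The $k$-Base Conjecture Fails for Every $k\ge 10$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

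\begin{abstract}
We study how many packages of $n$ indivisible goods a pool of $k$ incumbents
must be able to operate if competitive equilibrium is to survive every
entrant. Suppose that the pool trades as one agent, its members can share
goods, and each good is valuable on its own. The answer is then the least size
$b(n,k)$ of a family in which every subset of an $n$-set is a union of at most
$k$ members. Extending a conjecture of Erd\H{o}s for $k=2$, Frein,
L\'ev\^eque and Seb\H{o} conjectured that it is optimal to split the goods into
$k$ nearly equal groups and list all subsets of each group. We disprove this
for every $k\ge10$ at $n=360k$, and for every $k\ge40$ at all sufficiently
large $n$. We also find the correct asymptotics:
$b(n,k)=(1/e+o(1))\,k2^{n/k}$ whenever $k$ and $n/k$ tend to infinity, at any
relative rates. If the packages in use must be disjoint, at least
$(1-o(1))\,k2^{n/k}$ are needed as $n/k\to\infty$, uniformly in $k$. We do not
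decide the conjecture for $2\le k\le9$.
\end{abstract}

\section{Introduction}

An entrant may buy any bundle, and the incumbents must then make use of what
is left. \citet{Yang2026} shows that competitive equilibrium survives every
possible entrant exactly when the incumbents' aggregate welfare valuation is
additive. Individual incumbents may be inflexible, provided that together they
can extract the full value of every residual bundle. That characterization
does not say how much flexibility the population needs, or how it is best
organized.

We measure flexibility by the size of a catalogue of packages. There are $n$
goods, and each of $k$ incumbents can operate one package. An obvious way to
achieve robustness is specialization: divide the goods into $k$ nearly equal
groups, and list every nonempty subset of every group. Writing $n=dk+r$ with
$0\le r<k$, this takes
\begin{equation}\label{eq:canonical}
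c(n,k):=(k+r)2^d-k\ \ge\ k2^{n/k}-k
\end{equation}
packages.

Whether specialization is optimal is a known problem in extremal set theory. A
family is a \emph{$k$-base} if every subset of the ground set is a union of at
most $k$ members. It is a \emph{$k$-generator} if those members can always be
chosen pairwise disjoint. Let $b(n,k)$ and $g(n,k)$ be the least sizes of such
families. As we explain below, these are the sizes of the smallest robust
catalogues with and without sharing of goods. Erd\H{o}s conjectured that
$b(n,2)=c(n,2)$; see \citet{FurediKatona2006}. \citet{FLS2008} conjectured that
specialization is optimal for all $n\ge k$, whether or not disjointness is
required. We call the assertion $b(n,k)=c(n,k)$ the \emph{$k$-base
conjecture}. It is Conjecture~3 of \citet{EllisSudakov2011}.

We show that the $k$-base conjecture is false and determine the asymptotic
value that replaces it:
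\[
\boxed{\;
b(n,k)=\Bigl(\frac1e+o(1)\Bigr)k\,2^{n/k}
\qquad\text{as }k\to\infty\text{ and }n/k\to\infty.\;}
\]
The lower bound counts the ways of choosing $k$ packages. The content of the
result is that this count can be nearly attained.

The construction starts from random packages whose density makes the union of
$k$ of them uniformly distributed. A union bound over all $2^n$ bundles then
calls for about $n$ expected representations of each bundle, which inflates
the catalogue by a factor $n^{1/k}$. For fixed $k$ and large $n$, this factor
overwhelms the saving. We remove it by working separately on $k$ blocks of
goods and giving the local packages labels from a set whose size does not
depend on $n$. Local packages are joined according to their labels alone, so
the union bound runs over lists of labels instead of bundles.

The paper makes three contributions. First, for every $k\ge40$ and all
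sufficiently large $n$, it constructs a $k$-base with at most
$(k^9k!\,2^n)^{1/k}$ members. This is fewer than $c(n,k)$, and it yields the
displayed formula. Second, it gives a counterexample at
$(n,k)=(3600,10)$, and hence one for every $k\ge10$. Third, it proves that
$g(n,k)\ge(1-o(1))k2^{n/k}$ as $n/k\to\infty$, uniformly in $k$. Sharing
therefore reduces the required catalogue by a factor of at least $e-o(1)$ when
$k$ and $n/k$ are both large.

Section~\ref{sec:model} connects entry robustness with bases.
Section~\ref{sec:prelim} proves two covering lemmas, and
Section~\ref{sec:construction} combines them. Section~\ref{sec:main} proves the
main theorem. Section~\ref{sec:sharing} treats disjoint packages.
Section~\ref{sec:existing} discusses earlier work, and
Section~\ref{sec:conclusion} concludes.

\section{Model and package catalogues}\label{sec:model}

Let $A$ be a set of $n$ indivisible goods, and let $1\le k\le n$. Valuations
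$v:2^A\to\R_+$ are normalized and monotone, and utility is quasilinear. A
competitive equilibrium consists of item prices and a partition of $A$ that
gives each agent a demanded bundle. An economy is \emph{universally
entry-robust} if it has an equilibrium, and still has one after any single
agent with a normalized monotone valuation is added.

For a finite population $N$, let $v_N(B)$ be the largest total value of a
partition of $B$ among its members. \citet[Theorem~5.1]{Yang2026} proves that
the economy is universally entry-robust if and only if $v_N$ is additive. In
that case the prices $q_a=v_N(\{a\})$ support an equilibrium after every
entry. This result is used only for the economic interpretation. The bounds on
$b$ and $g$ do not depend on it.

\begin{definition}[Pool]
A \emph{catalogue} is a family $\G$ of nonempty subsets of $A$. A \emph{pool}
of $k$ incumbents can operate any subfamily $\Sc\subseteq\G$ with
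$|\Sc|\le k$, earning $W(\Sc)\ge0$, where $W(\varnothing)=0$. It trades as a
single agent with valuation
\[
v_N(B)=\max\Bigl\{W(\Sc):\Sc\subseteq\G,\ |\Sc|\le k,\
\textstyle\bigcup\Sc\subseteq B\Bigr\}.
\]
We call this \emph{shared use}. Under \emph{exclusive use}, the maximum is
restricted to pairwise disjoint subfamilies. A catalogue is \emph{robust} if,
for some $W$, the pool is universally entry-robust and $v_N(\{a\})>0$ for every
good $a$.
\end{definition}

Shared use describes goods, such as licences or facilities, that can serve
several activities of their owner. Exclusive use includes the aggregate
valuation of $k$ separate incumbents, each of whom bids for packages in $\G$
and can win at most one. In that case $W(\Sc)$ is the value of the best
assignment of $\Sc$ to the incumbents.

\begin{proposition}[Robust catalogues]\label{prop:reduction}
A catalogue is robust under shared use if and only if it is a $k$-base. It is
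robust under exclusive use if and only if it is a $k$-generator.
\end{proposition}

\begin{proof}
If $\G$ is robust, then $v_N(B)=q(B):=\sum_{a\in B}q_a$ with every $q_a>0$.
Let $\Sc$ attain $v_N(B)$. Then
\[
q(B)=W(\Sc)\le v_N\bigl(\textstyle\bigcup\Sc\bigr)
=q\bigl(\textstyle\bigcup\Sc\bigr),
\]
so $\bigcup\Sc=B$. Conversely, fix any strictly positive $q$ and put
$W(\Sc)=q(\bigcup\Sc)$. If every bundle is the union of an admissible
subfamily, then $v_N=q$ is additive.
\end{proof}

\begin{example}[Sharing can create robustness]
Let $A=\{1,\dots,5\}$ and $k=2$. Take all singletons, all pairs except
$\{1,2\}$ and $\{4,5\}$, and the triples $\{1,2,3\}$ and $\{3,4,5\}$. Every
proper subset of $A$ is a disjoint union of at most two packages. The set $A$
is a union of two packages only through the two triples, which overlap. The
catalogue is thus robust under shared use but not under exclusive use.
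\end{example}

Two elementary facts will be needed. A $k$-base $\G$ contains all singletons,
so $|\G|\ge k$, and
$2^n\le\sum_{i\le k}\binom{|\G|}{i}\le(e|\G|/k)^k$. Hence
\begin{equation}\label{eq:count}
b(n,k)\ge\frac ke\,2^{n/k}.
\end{equation}
Also, taking the union of bases on disjoint ground sets gives
\begin{equation}\label{eq:subadd}
b(n_1+n_2,k_1+k_2)\le b(n_1,k_1)+b(n_2,k_2).
\end{equation}
The empty set may always be deleted from a base. We write $[L]=\{1,\dots,L\}$,
and $\log$ denotes the logarithm to base two.

\section{Two preliminary covering lemmas}\label{sec:prelim}

We use Janson's inequalities in the following form
\citep[Theorems~2.14 and~2.18]{JLR2000}. Select the elements of a finite set
independently. Let $Z$ count the members of a fixed family of subsets that are
selected in full. Let $\Delta$ be the expected number of ordered pairs of
distinct, intersecting members that are both selected in full. Then
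\begin{equation}\label{eq:janson}
\Pr(Z=0)\le e^{-\E Z+\Delta/2},
\qquad
\Pr(Z\le\E Z-y)\le\exp\Bigl(-\frac{y^2}{2(\E Z+\Delta)}\Bigr)
\end{equation}
for $0\le y\le\E Z$.

\subsection{Random packages}

Fix $k\ge2$, a finite set $P$, and $\alpha>0$. Let $\Cc(P,\alpha)$ be the
random family that contains each $G\subseteq P$ independently with probability
\[
\min\bigl\{1,\ \alpha(2^{1/k}-1)^{|G|}\bigr\}.
\]
By the binomial theorem,
\begin{equation}\label{eq:size}
\E|\Cc(P,\alpha)|\le\alpha2^{|P|/k}.
\end{equation}

For $1\le s<k$, define
\[
w_s=2^{s/k-1},\qquad
\beta_s=\frac{1-w_s}{w_s},\qquad
\theta_s=\frac{(1-w_s)^{\beta_s-u_s}}{w_s},
\]
where $u_s\in(0,\beta_s)$ is a tolerance to be chosen. Sufficiently small
tolerances give $\theta_s<1$. Indeed, $w\ln w-(1-w)\ln(1-w)$ is strictly
concave on $[\frac12,1]$ and vanishes at both endpoints. It is therefore
positive in between, which says that $(1-w)^{(1-w)/w}<w$.

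A \emph{regular cover} of a nonempty set $X\subseteq P$ is a family of $k$ sets
with union $X$ such that, for each $1\le s<k$, any $s$ of them leave at least
$(\beta_s-u_s)|X|$ elements of $X$ uncovered. Let $Z_X$ count the regular
covers of $X$ contained in $\Cc(P,\alpha)$. Let $\Delta_X$ be the expected
number of ordered pairs of distinct such covers that have a package in common.

\begin{lemma}[Regular covers]\label{lem:inner}
Let $a=|X|\ge1$, and suppose that
\begin{equation}\label{eq:cap}
\alpha(2^{1/k}-1)^{(\beta_{k-1}-u_{k-1})a}\le1.
\end{equation}
Then $\E Z_X=\rho\,\alpha^k/k!$ and $\Delta_X\le\xi\,\E Z_X$, where
\begin{align}
0\le1-\rho&\le\sum_{s=1}^{k-1}\binom ks
\Pr\bigl(\operatorname{Bin}(a,\beta_s)<(\beta_s-u_s)a\bigr),
\label{eq:rho}\\
\xi&=\sum_{s=1}^{k-1}\binom ks\frac{\alpha^{k-s}}{(k-s)!}\,\theta_s^{\,a}.
\label{eq:xi}
\end{align}
\end{lemma}

\begin{proof}
Put $m=|P|$ and $M=\alpha2^{m/k}$. Let $\mu$ be the law of a random subset of
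$P$ that omits each element independently with probability $2^{-1/k}$. Then
\[
M\mu(G)=\alpha(2^{1/k}-1)^{|G|}.
\]
Every member of a regular cover has at least $(\beta_{k-1}-u_{k-1})a$
elements. By \eqref{eq:cap}, its inclusion probability is exactly $M\mu(G)$.

Let $Y_1,\dots,Y_k$ be independent with law $\mu$. Their union is uniform, so
it equals $X$ with probability $2^{-m}$. Let $\rho$ be the conditional
probability, given this event, that the regularity inequalities hold. These
inequalities force the $Y_i$ to be distinct. Consequently,
\[
\E Z_X=\frac{M^k}{k!}\,2^{-m}\rho=\frac{\rho\,\alpha^k}{k!}.
\]
Under the conditioning, different elements of $X$ remain independent. Each is
missed by $s$ specified sets with probability
\[
2\cdot2^{-s/k}\bigl(1-2^{-(k-s)/k}\bigr)=\beta_s.
\]
A union bound gives \eqref{eq:rho}.

Now condition on the presence of one regular cover, and choose $s$ of its
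members. Let $U$ be the part of $X$ they leave uncovered. A second cover that
shares exactly these members has $k-s$ new members, whose union contains $U$
and lies in $X$. The union of $k-s$ independent samples from $\mu$ omits each
element independently with probability $w_s$. The conditional expected number
of such second covers is therefore at most
\[
\frac{M^{k-s}}{(k-s)!}\,w_s^{\,m-a}(1-w_s)^{|U|}
\le\frac{\alpha^{k-s}}{(k-s)!}\,\theta_s^{\,a}.
\]
Here we used $M^{k-s}w_s^m=\alpha^{k-s}$ and $|U|\ge(\beta_s-u_s)a$. Summing
over the shared members and over the first cover proves the bound on
$\Delta_X$.
\end{proof}

\subsection{Joining lists of labels}

In this subsection and the next section, fix
\[
k\ge40,\qquad\lambda=k^4,\qquad L=2^{k^2}.
\]
A \emph{list} is a collection of $\lambda$ pairwise disjoint $k$-element
subsets of $[L]$. Elements of $[L]^k$ are called \emph{words}.

\begin{lemma}[Joining lemma]\label{lem:outer}
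There is a set $\Oc\subseteq[L]^k$ whose density $\tau=|\Oc|/L^k$ satisfies
\begin{equation}\label{eq:tau}
\tau^k(k!)^{k-1}\lambda^k\le(4\ln2)\,k^8
\end{equation}
and which has the following property. For any $k$ lists
$\mathcal L_1,\dots,\mathcal L_k$, there are words $o^1,\dots,o^k\in\Oc$ such
that
\[
\{o^1_j,\dots,o^k_j\}\in\mathcal L_j\qquad\text{for every }j\in[k].
\]
\end{lemma}

\begin{proof}
Put $\sigma=3k^2\lambda\ln L=(3\ln2)k^8$ and $\pi=\sigma/\lambda^k$. Since
$\sigma^{1/k}\le3$, we have $\pi^{1/k}\le1/(2k)$. Define $\tau_0\in(0,1)$ by
$\tau_0^k(k!)^{k-1}=\pi$, and select each word independently with probability
$\tau_0$.

Fix the lists. They determine $\lambda^k$ pairwise disjoint boxes
$E_1\times\dots\times E_k$, with $E_j\in\mathcal L_j$. A \emph{diagonal} of a
box is a set of $k$ of its words, any two of which differ in every coordinate.
We need one fully selected diagonal in some box.

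A box has $(k!)^{k-1}$ diagonals, so the number $D$ of its selected diagonals
has mean $\pi$. Any $k-i$ words of a diagonal lie in exactly $(i!)^{k-1}$
diagonals. Since $i!\le(k!)^{i/k}$ for $0\le i\le k$,
\[
\E D^2
\le\pi\sum_{i=0}^k\binom ki\tau_0^{\,i}(i!)^{k-1}
\le\pi\bigl(1+\pi^{1/k}\bigr)^k
\le2\pi.
\]
Thus $\Pr(D>0)\ge(\E D)^2/\E D^2\ge\pi/2$. Disjoint boxes are independent, so
all of them fail with probability at most
$e^{-\lambda^k\pi/2}=e^{-\sigma/2}$.

There are at most $L^{k^2\lambda}$ choices of the $k$ lists. The required
property therefore fails with probability at most
$L^{-k^2\lambda/2}\le1/(4k)$. Conditional on the property, the expected density
is at most $\tau_0/(1-\frac1{4k})$. Choose an outcome with the property and at
most this density. Since $(1-\frac1{4k})^k\ge\frac34$, it satisfies
\eqref{eq:tau}.
\end{proof}

\section{The two-level catalogue}\label{sec:construction}

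\begin{proposition}[Near-optimal bases for fixed $k$]\label{prop:construction}
For every $k\ge40$ there is $n_0(k)$ such that
\[
b(n,k)\le\bigl(k^9\,k!\,2^n\bigr)^{1/k}\qquad\text{for all }n\ge n_0(k).
\]
\end{proposition}

\begin{proof}
Throughout the proof, $k$ is fixed and $n\to\infty$. Fix $\Oc$ as in
Lemma~\ref{lem:outer}, and choose tolerances with every $\theta_s<1$. Define
$\alpha$ and $t$ by
\[
\frac{\alpha^k}{k!}=\Bigl(1+\frac1k\Bigr)\lambda=k^4+k^3,
\qquad t=\lceil k/4\rceil.
\]
Partition $A$ into blocks $P_1,\dots,P_k$ whose sizes differ by at most one.
Draw independent families $\Cc_j=\Cc(P_j,\alpha)$. Give every member of every
$\Cc_j$ an independent uniform label in $[L]$.

\medskip\noindent\emph{Step 1: almost every local bundle has a list.}
Call $X\subseteq P_j$ \emph{good} if there are $\lambda$ subfamilies of
$\Cc_j$, each with $k$ members and union $X$, whose $k\lambda$ labels are all
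distinct. Otherwise call it \emph{bad}. The label sets of these subfamilies
form a list.

Uniformly over $X\subseteq P_j$ with $|X|\ge|P_j|/3$, condition
\eqref{eq:cap} eventually holds, and Lemma~\ref{lem:inner} gives
\[
\E Z_X\to k^4+k^3,\qquad\Delta_X\to0.
\]
By \eqref{eq:janson},
\[
\Pr(Z_X<\lambda)
\le\exp\Bigl(-\frac{k^6}{2(k^4+k^3)}\Bigr)+o(1)
\le2^{-k^2/2}+o(1).
\]
The probability that two regular covers of $X$ in $\Cc_j$ share a member is at
most $\Delta_X=o(1)$. Given $\lambda$ covers with no shared member, the
probability of a repeated label is at most $(k\lambda)^2/L\le2^{-k^2/2}$.
Finally, only a fraction $o(1)$ of the subsets of $P_j$ have size below
$|P_j|/3$. Since $tk<k^2/2-1$, we obtain, for large $n$,
\begin{equation}\label{eq:bad}
\E\,\#\{\text{bad subsets of }P_j\}\le2^{|P_j|-tk}.
\end{equation}

\medskip\noindent\emph{Step 2: bundles that are good in every block.}
Let $\G_1$ consist of all unions $G_1\cup\dots\cup G_k$ with $G_j\in\Cc_j$
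whose word of labels belongs to $\Oc$.

Suppose that $B\cap P_j$ is good for every $j$. Apply Lemma~\ref{lem:outer} to
the $k$ associated lists, obtaining words $o^1,\dots,o^k\in\Oc$. For each $j$,
there are then sets $G_j^1,\dots,G_j^k\in\Cc_j$ with union $B\cap P_j$ and
respective labels $o_j^1,\dots,o_j^k$. The $k$ packages
\[
G^i=G_1^i\cup\dots\cup G_k^i,\qquad i\in[k],
\]
belong to $\G_1$ and have union $B$.

By independence and \eqref{eq:size}, we have
$\E|\G_1|\le\tau\alpha^k2^{n/k}$. Moreover, \eqref{eq:tau} gives
\[
(\tau\alpha^k)^k
=\tau^k(k!)^k\lambda^k\Bigl(1+\frac1k\Bigr)^k
\le(4e\ln2)\,k^8k!
\le8k^8k!.
\]

\medskip\noindent\emph{Step 3: bundles that are bad in some block.}
Fix a set $R$ containing exactly $t$ goods from each block. Let $\G_2$ contain,
for every $j$,
\begin{itemize}
\item all subsets of $P_j\setminus R$;
\item all sets $X\cup Y$, where $X\subseteq P_j$ is bad and
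$Y\subseteq R\setminus P_j$.
\end{itemize}
If $B\cap P_j$ is bad, then $B$ is the union of $B\cap(P_j\cup R)$ and the
$k-1$ sets $B\cap(P_i\setminus R)$ with $i\ne j$. All of these lie in $\G_2$.
By \eqref{eq:bad},
\[
\E|\G_2|
\le\sum_{j=1}^k\Bigl(2^{|P_j|-t}+2^{|P_j|-tk}\,2^{t(k-1)}\Bigr)
\le4k\,2^{-k/4}\,2^{n/k}
\le\tfrac16\,2^{n/k}.
\]

\medskip
Steps 2 and 3 show that $\G_1\cup\G_2$ is a $k$-base for every outcome of the
random choices. Some outcome has at most the expected size. Using
$(k!)^{1/k}\ge k/e$, we conclude that
\[
b(n,k)
\le\bigl(8k^8k!\,2^n\bigr)^{1/k}\Bigl(1+\frac e{6k}\Bigr)
\le\bigl(16k^8k!\,2^n\bigr)^{1/k}.
\]
Since $k\ge16$, the proposition follows.
\end{proof}

\section{The size of robust catalogues}\label{sec:main}

\begin{theorem}[Smallest $k$-bases]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is $C$ such that, whenever $k\ge C$
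and $n\ge Ck$,
\[
\frac ke\,2^{n/k}\le b(n,k)\le(1+\varepsilon)\frac ke\,2^{n/k}.
\]
\item[(ii)] For every $k\ge40$, we have $b(n,k)<c(n,k)$ for all sufficiently
large $n$.
\item[(iii)] For every $k\ge10$, we have $b(360k,k)<c(360k,k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The lower bound is \eqref{eq:count}. By Stirling's formula, we can choose
$K\ge40$ such that
\[
(2j^9j!)^{1/j}\le(1+\varepsilon)\frac je\qquad\text{for all }j\ge K.
\]
Let $C$ be an integer that is at least $K$ and at least $n_0(j)$ for every
$K\le j<2K$. Given $k\ge C$ and $n\ge Ck$, write $k=\sum_ik_i$ with
$K\le k_i<2K$. Round the numbers $k_in/k$ up or down to integers $n_i$ with sum
$n$. Then $n_i\ge Ck_i\ge n_0(k_i)$ and $n_i\le k_in/k+1$. By
\eqref{eq:subadd} and Proposition~\ref{prop:construction},
\[
b(n,k)
\le\sum_i\bigl(2k_i^9\,k_i!\bigr)^{1/k_i}\,2^{n/k}
\le(1+\varepsilon)\frac ke\,2^{n/k}.
\]

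\medskip\noindent
(ii) We have $k!\le e\sqrt k\,(k/e)^k$, and $1+9.5\ln k<k$ for $k\ge40$.
Hence $(k^9k!)^{1/k}<k$. Now compare Proposition~\ref{prop:construction} with
\eqref{eq:canonical}.

\medskip\noindent
(iii) By \eqref{eq:subadd} and $b(360,1)=2^{360}-1$, it suffices to treat
$k=10$ and $n=3600$. Draw $\Cc=\Cc(A,9.99)$, and use the tolerances
\[
u_1=u_9=0.035,\qquad u_2=\dots=u_8=0.07.
\]
To four decimal places, the values of $-\log\theta_s$ are
\[
\begin{array}{c|ccccccccc}
s&1&2&3&4&5&6&7&8&9\\ \hline
-\log\theta_s&.0204&.0270&.0648&.0932&.1098&.1105&.0889&.0321&.0434
\end{array}
\]
and so $\theta_s\le2^{-0.02}$ for every $s$.

Consider first a bundle $X$ of size $a\ge1296$. Condition \eqref{eq:cap}
holds, because $2^{1/10}-1<0.072$ and $(\beta_9-u_9)a>46$. For $s\in\{1,9\}$
we have $\beta_s(1-\beta_s)\le0.117$. Applying Bernstein's inequality to these
two values of $s$ in \eqref{eq:rho}, and Hoeffding's inequality to the others,
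gives
\[
1-\rho
\le20\exp\Bigl(-\frac{0.035^2\,a}{2(0.117+0.035/3)}\Bigr)
+1002\exp(-2\cdot0.07^2\,a)
<0.05.
\]
Since $10^j/j!<2756$ for every $j$, formula \eqref{eq:xi} gives
\[
\xi\le2^{10}\cdot2756\cdot2^{-0.02\cdot1296}<0.05.
\]
Also $9.99^{10}/10!>2728$. By \eqref{eq:janson},
\[
\Pr(Z_X=0)\le\exp(-2728\cdot0.95\cdot0.975)<e^{-2526}.
\]
There are fewer than $e^{2496}$ bundles. Hence, except with probability at
most $e^{-30}$, every bundle of size at least $1296$ is a union of ten members
of $\Cc$. By \eqref{eq:size} and Markov's inequality,
$|\Cc|\le9.991\cdot2^{360}$ with probability at least $10^{-4}$. Fix a family
with both properties.

It remains to cover bundles $X$ of size below $1296=0.36n$. Order the goods.
Give a good weight $\log(1/0.36)$ if it is in $X$, and weight $\log(1/0.64)$
otherwise. The total weight is below $3394$. Scan the goods in order, closing
an interval as soon as its weight reaches $339.4$ or the goods run out. This
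produces at most ten intervals, each of weight below $341$.

For a fixed left endpoint, the membership strings of the intervals that can
arise form a prefix-free set. The quantity $2^{-\text{weight}}$ is the
probability of a string under independent trials with success probability
$0.36$, so these quantities sum to at most one. There are thus at most
$2^{341}$ strings for each left endpoint. Adding the corresponding packages to
$\Cc$ gives a $10$-base of size at most
\[
9.991\cdot2^{360}+3600\cdot2^{341}
<9.998\cdot2^{360}
<c(3600,10).\qedhere
\]
\end{proof}

In particular, there is an absolute constant $C$ such that the $k$-base
conjecture fails at every pair with $k\ge C$ and $n\ge Ck$.

\section{The value of sharing}\label{sec:sharing}

The packages in the construction overlap, and any incumbent may operate any of
them. Both features are needed for the factor $1/e$.

\subsection{Exclusive use}

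\begin{theorem}[A uniform bound for generators]\label{thm:disjoint}
Let $z=n/k\ge1$ and $\eta=2^{-\sqrt z}+z^{2\sqrt z}\,2^{-z}$. Then
\[
g(n,k)\ge\Bigl(1-\frac1z-4\sqrt\eta\Bigr)k\,2^{n/k}.
\]
In particular, $g(n,k)\ge(1-o(1))k2^{n/k}$ as $n/k\to\infty$, uniformly in
$k$.
\end{theorem}

\begin{proof}
Let $H$ denote entropy in bits. For a random variable $V$ with finite support
and positive weights $\omega$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
H(V)+\E\log\omega(V)\le\log\sum_{v\in\operatorname{supp}V}\omega(v).
\end{equation}

Let $\G$ be a $k$-generator of size $\nu k2^z$. We may assume $\nu\le1$. Call
a package \emph{large} if it has more than $\sqrt z$ goods, and \emph{small}
otherwise. For each bundle, fix a partition into at most $k$ packages.

Choose $X\subseteq A$ uniformly at random. Let $S$ be the union of the small
packages in its partition, and let $k-h$ be the number of large ones. Then
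$|S|\le h\sqrt z$. Add the distinct placeholders $*_1,\dots,*_h$ to the large
packages, and put these $k$ objects in a uniformly random order
$U_1,\dots,U_k$. The tuple $(S,U_1,\dots,U_k)$ determines both $X$ and the
order. Therefore
\begin{equation}\label{eq:chain}
n+\log k!=H(S)+\sum_{i=0}^{k-1}H(U_{i+1}\mid S,U_1,\dots,U_i).
\end{equation}

Give large packages weight $\omega=1$ and placeholders weight
$\omega=z^{2\sqrt z}$. Applying \eqref{eq:gibbs} to $S$, with weights
$z^{-2|S|}$, yields
\begin{equation}\label{eq:small}
H(S)\le n\log(1+z^{-2})+2\,\E|S|\log z
\le\frac kz\log e+\sum_{i=1}^k\E\log\omega(U_i).
\end{equation}

Let $N_i$ be the number of large packages in $\G$ that are disjoint from $S$
and from all packages among $U_1,\dots,U_i$. A fixed large package $G$ misses
$X$ with probability at most $2^{-\sqrt z}$. If it meets $X$, then it meets
either $S$ or a large package of the partition. Given $X$, any specified large
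package of the partition is among the first $i$ objects with probability
$i/k$. Hence
\[
\E N_i\le|\G|\Bigl(1-\frac ik+2^{-\sqrt z}\Bigr).
\]
Apply \eqref{eq:gibbs} conditionally, and then use Jensen's inequality:
\begin{align*}
H(U_{i+1}\mid S,U_1,\dots,U_i)+\E\log\omega(U_{i+1})
&\le\log\bigl(\E N_i+kz^{2\sqrt z}\bigr)\\
&\le z+\log\bigl(\nu(k-i)+\eta k\bigr).
\end{align*}
Combining this with \eqref{eq:chain} and \eqref{eq:small}, and passing to
natural logarithms, gives
\[
-\frac1z
\le\frac1k\sum_{j=1}^k\ln\Bigl(\nu+\frac{\eta k}{j}\Bigr)
\le\int_0^1\ln\Bigl(\nu+\frac\eta u\Bigr)\,du
\le2\bigl(\sqrt\nu+2\sqrt\eta-1\bigr).
\]
The last step uses $\ln y\le2(\sqrt y-1)$ and subadditivity of the square
root. Since $\nu\ge2\sqrt\nu-1$, it follows that
$\nu\ge1-1/z-4\sqrt\eta$.
\end{proof}

\begin{corollary}[The saving from shared use]
As $k\to\infty$ and $n/k\to\infty$,
\[
\frac{g(n,k)}{b(n,k)}\ge e-o(1).
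\]
Along pairs for which $k$ divides $n$, the ratio tends to $e$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main}(i) and~\ref{thm:disjoint}. When $k$ divides
$n$, we also have $g(n,k)\le c(n,k)<k2^{n/k}$.
\end{proof}

\subsection{Interchangeable incumbents}

Suppose instead that goods can be shared, but each package is reserved for one
designated incumbent. If incumbent $i$ has $m_i$ packages, representing every
bundle requires $\prod_i(1+m_i)\ge2^n$. The arithmetic--geometric mean
inequality then gives $\sum_im_i\ge k2^{n/k}-k$.

This identifies the source of the constant $e$. A catalogue of $m$ packages,
divided equally among the incumbents, offers about $(m/k)^k$ combinations. A
common catalogue offers about $m^k/k!$. Theorem~\ref{thm:disjoint} shows that
the additional combinations do not improve on $k2^{n/k}$ asymptotically under
exclusive use. Theorem~\ref{thm:main} shows that shared use realizes the whole
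factor $e$.

\section{Relation to existing results}\label{sec:existing}

\subsection{Bases and generators}

\citet{FLS2008}, motivated by the assembly of products from stocked modules,
proved their conjecture in special cases that include $n\le3k$.
\citet{FurediKatona2006} studied the version of Erd\H{o}s's problem in which
only sets of size at most four must be represented. For disjoint unions,
\citet{Ellis2009} proved $g(n,k)\ge(1-o(1))k2^{n/k}$ for fixed $k$.
\citet{EllisSudakov2011} proved $g(n,k)=c(n,k)$ for $k=2$ and large $n$, and
for $k\ge3$ when $n$ is a sufficiently large multiple of $k$.

Theorem~\ref{thm:disjoint} makes Ellis's asymptotic bound uniform in $k$.
Theorem~\ref{thm:main} concerns overlapping unions and does not contradict the
disjoint version of the conjecture. Together with the theorem of Ellis and
Sudakov, it shows that $b(n,k)<g(n,k)$ for every $k\ge40$ and every
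sufficiently large multiple $n$ of $k$.

\subsection{Sources of the methods}

Choosing the density so that a union of $k$ random sets is uniform is standard
in group testing; see \citet{AJS2019}. The use of inner families and an outer
set of words follows the idea of code concatenation \citep{Forney1966}.
Repairing a random partial cover by listing its failures on a block of
coordinates is used for covering codes by \citet{CEK2002} and \citet{KSV2003}.
The interval parsing in Theorem~\ref{thm:main}(iii) is a variable-to-fixed
length code in the manner of \citet{Tunstall1967}. The random order of exposure
in Theorem~\ref{thm:disjoint} follows the entropy method of
\citet{Radhakrishnan1997}.

The step specific to the present problem is Lemma~\ref{lem:outer}. Each block
is given about $k^4$ representations of a typical bundle, which makes failures
rare enough to repair cheaply. Keeping all combinations of local packages would
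multiply this redundancy over the $k$ blocks. The lemma reduces the total
redundancy to a polynomial in $k$, independently of $n$.

\section{Conclusion}\label{sec:conclusion}

For a pool that can share individually valuable goods, universal entry
robustness requires a catalogue that is a $k$-base, and every $k$-base
suffices. The smallest such catalogue has $(1/e+o(1))k2^{n/k}$ packages when
$k$ and $n/k$ tend to infinity. Specialization, which was conjectured to be
optimal, is therefore larger than necessary by a factor of at least $e-o(1)$
in this range.

Our counterexamples begin at $k=10$. The arguments do not settle $2\le k\le9$,
and in particular they do not settle Erd\H{o}s's original conjecture. They are
also probabilistic. It would be useful to have explicit catalogues of
comparable size, together with an efficient rule for selecting the packages
once the entrant has made a purchase.

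\end{document}
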